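# Multi-Model Federated Learning with Balanced Schedules: A Steinitz Lemma for Latin Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model federated learning, $M$ models share $N$ clients, and each client trains one model per round. A single model can be sped up by visiting its clients in an order in which their gradients cancel. We ask whether all models can have such an order at once, when no client may be idle or serve two models in a round. They can. Given a vector in the unit ball of $\mathbb R^d$ for each client-model pair, some schedule uses every pair once and keeps every centred partial sum of every model within $O(\sqrt d\log 2d)$. The bound is independent of $M$ and $N$, and is optimal up to the logarithm. For $M=N$ it is a Steinitz lemma for Latin squares. It yields a variant of FedAvg whose gain over sequential training is linear in $M$, on instances where the gain of round robin is $O(\sqrt N)$.

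**Keywords:** Federated Learning · Steinitz Lemma · Latin Squares · Discrepancy

## 1 Introduction

In Federated Learning (FL), clients train a model on their own data and a server averages the results [1]. In multi-model FL, several unrelated models draw on the same clients. Since a client handles one model at a time, the server must decide who trains what in each round.

Bhuyan, Moharir and Joshi [2] proposed the round-robin rule MFA-RR. It splits the clients at random into $M$ groups and rotates the groups through the models over a frame of $M$ rounds. Every client-model pair is then used once per frame, and the error of each model is $O(M/t)$ after $t$ rounds.

Many schedules use every pair once per frame. For $M=N$ they are the Latin squares. Each model would prefer one in which its own client gradients cancel as they arrive, but the models have unrelated gradients and compete for clients. Must this competition make the cancellation worse as the number of models grows?

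### 1.1 Our Contributions

We show that it need not. Theorem 1 bounds the partial sums of all models simultaneously by $O(\sqrt d\log 2d)$, for all $M$ and $N$. Order $\sqrt d$ is necessary even without competition. To our knowledge, no bound independent of $M$ and $N$ was known, even for $d=1$.

We use these schedules in an algorithm called Multi-FedAvg-Balanced (MFA-Bal). For smooth, strongly convex losses its error is $O(1/t)$, with a leading constant bounded independently of $M$ and $N$ (Theorem 2).

Finally, we compare gains over sequential training using actual errors rather than upper bounds. On an explicit instance, MFA-Bal has gain $\Omega(M)$ and MFA-RR has gain $O(\sqrt N)$ (Theorem 3).

### 1.2 Related Work

The Steinitz lemma orders a zero-sum family in the unit ball so that all partial sums have norm at most $d$ [3]. In Euclidean space this was improved to $O(\sqrt d+\sqrt{\log N})$ [4] and recently to $O(\sqrt d)$ [5]. The colourful versions [6,7] reorder several sequences. They bound the sum across sequences and allow the orders to collide, whereas we bound each sequence and forbid collisions.

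GraB [8] orders examples by balancing stale gradients, and [9] gives matching lower bounds. Extensions cover several workers [10] and client ordering [11]. These works train one model. For random reshuffling, the tight rate of [12] corresponds to an error of order $M/(\sqrt N\,t)$ in our notation. Later work on multi-model FL studies fairness [13] and sampling probabilities [14].

If $M=N$ and idle slots are allowed, the job-shop theorem of [15] lets every model follow any prescribed order in $O(M)$ rounds. Our frames have exactly $M$ rounds. Latin squares that are fair after every round are studied in [16]. There, one square must serve all valuations consistent with a ranking, and a constant bound is left open. Our vectors are given in advance, so we do not address that question.

Our proof uses the solution of the Komlós conjecture by Guo, Fang and Lu [17], in the form given by Karingula and Lovett [18]. That theorem controls one signed sum. Using it to halve a frame repeatedly adds an error at each of $\log M$ levels, and our main task is to stop these errors from accumulating.

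## 2 Setting

There are $M$ models and $N=KM$ clients, with $K$ an integer. Client $k$ has loss $F_k^{(m)}:\mathbb R^d\to\mathbb R$ for model $m$. The average of these losses over $k$ has minimizer $\mathbf w_*^{(m)}$.

**Assumption 1.** Each $F_k^{(m)}$ is $\mu$-strongly convex and $L$-smooth.

Put $\kappa=L/\mu$ and $\zeta=\max_{m,k}\|\nabla F_k^{(m)}(\mathbf w_*^{(m)})\|$. In a round, each model is sent to $K$ clients. Each of them takes $E$ full gradient steps, and the server averages the $K$ resulting models.

A *Latin schedule* is a family of client sets $\mathcal S_{m,t}$ of size $K$, for $1\le m,t\le M$. For each fixed round $t$ the sets partition the clients, and for each fixed model $m$ they do so too.

### 2.1 Performance Metrics

Given vectors $\mathbf v_{m,k}$ with means $\bar{\mathbf v}_m=\frac1N\sum_k\mathbf v_{m,k}$, the *discrepancy* of a Latin schedule is

$$\max_{m,t}\Big\|\sum_{s\le t}\sum_{k\in\mathcal S_{m,s}}(\mathbf v_{m,k}-\bar{\mathbf v}_m)\Big\|.$$

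The error of an algorithm $\mathcal P$ after $t$ rounds is $\Delta^{(m)}_{\mathcal P}(t)=\mathbb E\|\mathbf w_t^{(m)}-\mathbf w_*^{(m)}\|$. Norms are Euclidean unless marked otherwise.

## 3 Algorithm

A client's *report* is the average of the $E$ gradients it used. The server can read this off the client's update.

**Algorithm 1 (MFA-Bal).**

1. In frame $0$, use any Latin schedule to collect the gradients at the initial weights. Treat them as reports and do not update the models.
2. Before frame $l\ge1$, take the reports from frame $l-1$. Divide each model's reports by their largest norm, if it is nonzero.
3. Choose a Latin schedule for these vectors by Theorem 1, and run it with local step size

$$\eta_l=\frac{4}{\mu ME\,(l+384\kappa^2)}.\tag{1}$$

**Remark 1.** Choosing a good initial order for round robin is not enough. Let $M=N\ge2$ and $d=1$, and let $(\mathbf v_{m,k})$ be a Hadamard matrix. Take $M/2$ consecutive clients in the cyclic order. By Parseval's identity, some model has a centred sum of size at least $\sqrt M/2$ on them. This sum is a difference of two partial sums, so the discrepancy is at least $\sqrt M/4$.

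## 4 Discrepancy and Convergence of MFA-Bal

All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $M,K,d$ and all vectors $\mathbf v_{m,k}$ in the unit ball of $\mathbb R^d$, some Latin schedule has discrepancy at most*

$$H=C\sqrt d\,\log\big(2\min\{d,M\}\big).$$

If $M=N=d$ is even and $\mathbf v_{m,k}$ is the $k$th basis vector, every schedule has discrepancy $\sqrt d/2$. So only the factor $\log d$ could be improved.

The case $d=1$ has a simple reading. Suppose $N$ agents have their own values in $[0,1]$ for $N$ items. The items can be rotated, each agent receiving each item once, so that after every day every agent is within an absolute constant of its proportional share.

**Theorem 2.** *Under Assumption 1, for every model $m$ and all $t\ge1$,*

$$\Delta^{(m)}_{\text{MFA-Bal}}(t)\le\frac{128\kappa\zeta}{\mu t}\Big(\frac HK+\chi\Big)+2\Big(\frac{385\kappa^2M}{t}\Big)^2\|\mathbf w_0^{(m)}-\mathbf w_*^{(m)}\|,$$

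*where $\chi=0$ if $E=1$ and $\chi=1$ otherwise.*

The term $\chi$ accounts for client drift, which is present even when one model has all the clients. The term $H/K$ is the cost of sharing them. The corresponding quantity for random reshuffling is $\sqrt N/K$, so balancing helps when $N\gg d\log^2 2d$.

**Remark 2.** A schedule of discrepancy $O(\sqrt d\log 2M)$ can be found with polynomially many linear-algebra operations (Step 0 in the proof). The bound independent of $M$ is an existence result, and we claim no running time for it.

## 5 Advantage of MFA-Bal over Single-Model FL

Let $T_{\mathcal P}(M,\epsilon)$ be the first round from which all $M$ errors stay at most $\epsilon$. Let $T_1(\epsilon)$ be the same quantity for single-model FedAvg using all clients, averaged over the models. Following [2], the gain is

$$g_{\mathcal P}(M,\epsilon)=\frac{MT_1(\epsilon)}{T_{\mathcal P}(M,\epsilon)}.$$

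All algorithms use the step sizes (1), with $M=1$ for FedAvg.

**Theorem 3.** *(a) Under Assumption 1, if $\zeta>0$ and $T_1(\epsilon)\ge c_1\zeta/(\mu\epsilon)$ for all small $\epsilon$, then*

$$\liminf_{\epsilon\to0}g_{\text{MFA-Bal}}(M,\epsilon)\ge\frac{c_1M}{128\kappa(1+H/K)}.$$

*(b) For every even $N$ and every $M\ge2$ dividing $N$, there is an instance with $d=1$, $\kappa=3$ and $E=2$ on which*

$$\liminf_{\epsilon\to0}g_{\text{MFA-Bal}}(M,\epsilon)\ge cM,\qquad\limsup_{\epsilon\to0}g_{\text{MFA-RR}}(M,\epsilon)\le C\sqrt N,$$

*with absolute constants $c,C>0$.*

The hypothesis in (a) says that FedAvg is itself limited to error of order $1/t$, as client drift makes it in (b). The comparison keeps the FedAvg update fixed and does not cover variance-reduced methods.

## 6 Conclusions

Any number of models can share a fully occupied pool of clients while each receives an order whose guarantee is within a factor $O(\log 2d)$ of the Euclidean Steinitz constant. In fixed dimension, this gives a gain linear in $M$ over drift-limited FedAvg, up to $M=N$.

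We do not know whether the factor $\log 2d$ can be removed. An efficient construction for the full bound also remains to be given.

## A Appendix

### A.1 Method of Analysis

We place the client-model pairs in time windows on a circle and repeatedly halve the window length. Each halving creates errors at the new cuts between windows. The next halving discards these cuts and cancels their errors by slightly biasing where the pairs go.

The cancellation leaves two residues.

- Correcting one model changes the loads of its clients, and restoring those loads disturbs other models. In a window of length $n$, a client spreads this disturbance over about $n$ different models. Its Euclidean norm is then roughly $n^{-1/2}$, which is summable over the levels.
- As windows shrink, a model's vectors stop spanning some directions. We track this with decreasing ellipsoids, whose differences telescope.

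The windows also remain expanders, which lets us make all degrees exact at the end.

We use the following notation.

1. $\mathcal E$ is the set of pairs $e=(m,k)$, viewed as a complete bipartite graph. For $V\subseteq\mathcal E$, $V[m]$ and $V[k]$ are its pairs at model $m$ and at client $k$.
2. The *core* is the subgraph on all models and the first $M$ clients. For a set $S$ of core vertices, $\partial S$ is the set of core pairs with exactly one end in $S$.
3. $D=d+1$ and $a_e=(1,\mathbf v_e)/\sqrt2$, so $\|a_e\|\le1$. There are finitely many schedules, so by continuity we may assume that any $D$ vectors $a_e$ of one model are linearly independent.
4. $C$ denotes absolute constants. The constant $C_0$ is fixed in the proof of Lemma 5, and $C_1$ is sufficiently large in terms of $C_0$. Let $B=2^h$ be the least power of two with $B\ge C_1D^2$.
5. In Lemmas 3–5 we assume $M\ge B^6$. Choose $P\ge1$ with $B^5\le M/B^P<B^6$, and put $J=Ph$. *Level* $j\in\{0,\dots,J\}$ has window length $n_j=M/2^j$ and lies in *phase* $p(j)=\lfloor j/h\rfloor$.
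6. $\nu_j=\sqrt{D(J-j+1)/n_j}$. Since $n_j\ge2^{J-j}B^5$, we have $\sum_j\nu_j\le B^{-2}$.

### A.2 Existence of Balanced Schedules

We state five lemmas, deduce Theorem 1, and then prove the lemmas.

**Lemma 1.** *Let $V\subseteq\mathcal E$, and let $x\in[0,1]^V$ have an integer sum at every vertex. There is $y\in\{0,1\}^V$ with the same sums such that $\|\sum_{e\in V[m]}(y_e-x_e)a_e\|\le11\sqrt D$ for every $m$.*

**Lemma 2.** *Let the core pairs of $V\subseteq\mathcal E$ have maximum degree at most $n$, where $n\ge2$. Give each $e\in V$ a probability distribution on three options. Let option $o$ carry a vector $\xi_{e,o}$ of norm at most one in a common coordinate space, and a vector $\gamma_{e,o}\in[-1,1]^3$. There are options $o(e)$ such that, for all $S$,*

$$\Big\|\sum_{e\in V}(\xi_{e,o(e)}-\mathbb E\xi_e)\Big\|_\infty\le C,\qquad\Big\|\sum_{e\in V\cap\partial S}(\gamma_{e,o(e)}-\mathbb E\gamma_e)\Big\|_\infty\le Cn^{2/3}|S|.$$

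**Lemma 3.** *Fix a model. Its pairs can be given ranks $r(e)\in\{0,\dots,P+1\}$, with exactly $B^{p+2}$ pairs of rank $p$ for each $p\le P$, so that the following holds. There are positive definite matrices $I=U_0\succeq\dots\succeq U_{P+1}$, whose squares also decrease, such that for $0\le p\le P$,*

$$\|U_p^{-1}a_e\|^2\le3\quad\text{if }r(e)\ge p,\qquad U_{p+1}^2\preceq\sum_{e:\,p\le r(e)\le P}DB^{-r(e)-2}a_ea_e^\top.$$

We suppress the dependence of these matrices on the model. Define

$$z_e^p=U_{\min\{p,r(e)\}}^{-1}a_e,\qquad a_e^p=U_pz_e^p,\qquad\Theta_p=U_p-U_{p+1}.$$

Then $\|z_e^p\|^2\le3$. Since the squares decrease, $\|a_e^p\|\le1$. Also

$$a_e=a_e^p+\sum_{p'<p}\mathbf 1[r(e)\le p']\,\Theta_{p'}z_e^{p'}.\tag{2}$$

Let $|x|_p$ be the maximum norm of $x$ in a fixed orthonormal eigenbasis of $\Theta_p$. Since $\Theta_p\succeq0$ and $\sum_p\Theta_p\preceq I$, Cauchy–Schwarz gives

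$$\Big\|\sum_p\Theta_px_p\Big\|\le\Big(\sum_px_p^\top\Theta_px_p\Big)^{1/2}\le\sqrt D\,\max_p|x_p|_p.\tag{3}$$

For a level $j$ in phase $p$, set $q_e^j=2^jDB^{-r(e)-2}$ if $p\le r(e)\le P$, and $q_e^j=0$ otherwise. Then $\sum_jq_e^j\le D/B$. Hence the numbers $b_{j,e}=C_0(28\sqrt D\,q_e^j+\nu_j)$ satisfy

$$\sum_jb_{j,e}\le1/8.\tag{4}$$

Define a vector $\phi_e^j$ with one coordinate per client and one block per model. For $e=(m,k)$, it equals $1$ at $k$, equals

$$\Big(\mathbf 1[r(e)\le p],\ \ \mathbf 1[r(e)\le p-2],\ \ \tfrac BDq_e^j,\ \ \tfrac BDq_e^j\,z_e^p(z_e^p)^\top\Big)$$

at $m$, and vanishes elsewhere. Its norm is at most $4$. Call $V\subseteq\mathcal E$ *$j$-regular* if there are weights $\omega_e\in[1/2,2]$ with

$$\Big\|\sum_{e\in V}\omega_e\phi_e^j-2^{-j-1}\sum_{e\in\mathcal E}\phi_e^j\Big\|_\infty\le C_0.$$

An *error* $u$ consists of a vector $u_m\in\mathbb R^D$ for each model and a number $u_k$ for each client. It is *elementary* if one $u_m$ has norm at most $\sqrt3$, one $u_k$ equals $1$, and all other components vanish.

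**Lemma 4.** *Let $V$ be $j$-regular and $p=p(j)$.*

*(a) Each $V[m]$ has at most $3B^2$ pairs of rank at most $p$, and at most $2+2C_0$ pairs of rank at most $p-2$.*

*(b) There is a linear map $R_V$ with $\|R_Vu\|\le C$ for all elementary $u$, where $C$ does not depend on $C_0$, and with the following property. Call $u$* tame for $V$ *if $\|R_Vu\|_\infty\le C_0$. A tame error has $|u_m|_p\le C_0$ for all $m$. It also has a* corrector *$\delta\in\mathbb R^V$, satisfying $|\delta_e|\le b_{j,e}$ and*

$$\sum_{e\in V[k]}\delta_e=u_k,\qquad\sum_{e\in V[m]}\delta_ea_e^p=U_pu_m-\Theta_p\psi_m+\rho_m,\tag{5}$$

*where $|\psi_m|_p\le C_0$ and $\|\rho_m\|\le C_0\sqrt D\,\nu_j$.*

We now describe the windows. At level $j$, each pair has a position $w_j(e)\in\mathbb Z/2^j$, and $W_i^j$ is the set of pairs at position $i$. *Cut* $i$ lies between windows $i$ and $i+1$.

A pair at position $i$ makes a *move* $o\in\{-1,0,1\}$ to position $2i+o$ at the next level. We record the move by a sequence $\eta_e^j$ on the new cuts, which is zero except for

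$$\eta_e^j(2i-1)=\mathbf 1[o=-1]-\tfrac14,\qquad\eta_e^j(2i)=\mathbf 1[o\le0]-\tfrac34.$$

Define linear operators on sequences by $(\nabla u)_i=u_i-u_{i-1}$ and

$$\mathsf S\mathbf 1_i=\tfrac14\mathbf 1_{2i-1}+\tfrac12\mathbf 1_{2i}+\tfrac14\mathbf 1_{2i+1},$$

$$(\mathsf Cu)_{2i-1}=\tfrac34u_{i-1}+\tfrac14u_i,\qquad(\mathsf Cu)_{2i}=\tfrac14u_{i-1}+\tfrac34u_i.$$

The operator $\mathsf C$ is Chaikin's corner cutting [19]. Direct substitution gives

$$\mathsf S\nabla=\nabla\mathsf C,\qquad\mathbf 1_{w_{j+1}(e)}=\mathsf S\mathbf 1_{w_j(e)}+\nabla\eta_e^j.\tag{6}$$

**Lemma 5.** *There are a partition $\mathcal E=\mathcal E^0\cup\mathcal E^1$, moves, and errors $u_i^j$ at the cuts, with $u^0=0$, such that the following hold.*

*(a) Each $W_i^j\cap\mathcal E^\ell$ is $j$-regular. Both $u_{i-1}^j$ and $u_i^j$ are tame for $W_i^j\cap\mathcal E^0$.*

*(b) The core pairs of $W_i^j$ have maximum degree at most $4n_j$, and $|W_i^j\cap\partial S|\ge n_j|S|/8$ whenever $|S|\le M$.*

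*(c) Let $j<J$ and $p=p(j)$. At every cut of level $j+1$,*

$$\sum_{e\in\mathcal E[k]}\eta_e^j=(u^{j+1}-\mathsf Cu^j)_k,\tag{7}$$

$$\sum_{e\in\mathcal E[m]}\eta_e^ja_e^p=U_p(u^{j+1}-\mathsf Cu^j)_m+\Theta_p\psi+\rho,\tag{8}$$

*where $|\psi|_p\le C$, $\|\rho\|\le C\sqrt D\,\nu_j$ and $|u_m^{j+1}|_p\le C$. If $p\ge1$, then also*

$$\Big|\sum_{e\in\mathcal E[m],\ r(e)<p}\eta_e^jz_e^{p-1}\Big|_{p-1}\le C.\tag{9}$$

#### Proof of Theorem 1

It suffices to keep each model's sum of the $a_e$ over the first $t$ rounds close to $t/M$ times its total.

*Step 0: short blocks.* An *$n$-block* is a set of pairs with degree $n$ at every client and $Kn$ at every model. Apply Lemma 1 with $x\equiv\lfloor n/2\rfloor/n$ and recurse on both parts. This splits the block into $n$ rounds. Each model's sum over the first $t$ of them is within $11\sqrt D\lceil\log_2n\rceil$ of $t/n$ times its sum over the block.

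This proves the theorem if $M<B^6$. Otherwise apply Lemma 5 and put $A=h\sqrt D$. We must obtain discrepancy $O(A)$.

*Step 1: clients.* Give cut $i$ of level $j$ the nominal time $t_i^j=(i+\frac12)n_j-\frac M2$. We claim that

$$|W_i^j[k]|=n_j+u_{i,k}^j-u_{i-1,k}^j,\qquad u_{i,k}^j+t_i^j\in\mathbb Z.\tag{10}$$

Both statements hold for $j=0$, and the first propagates by (6) and (7). For the second, let $(s,\lambda)$ be $(2i-1,\frac14)$ or $(2i,\frac34)$. By (7), modulo integers,

$$u_{s,k}^{j+1}\equiv(1-\lambda)u_{i-1,k}^j+\lambda u_{i,k}^j-\lambda|W_i^j[k]|=u_{i-1,k}^j-\lambda n_j.$$

Since $t_s^{j+1}=t_{i-1}^j+\lambda n_j$, the claim follows.

*Step 2: models.* Fix $m$. Sums over $e$ in this step range over $\mathcal E[m]$. Put $\hat\eta_e^j=\mathsf C^{J-j-1}\eta_e^j$. Iterating (6) gives

$$\sum_{e\in W_i^J}a_e=2^{-J}\sum_ea_e+Z_i-Z_{i-1},\qquad Z=\sum_{j<J}\sum_e\hat\eta_e^ja_e.\tag{11}$$

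We show that $\|Z_i\|\le CA$. In the term of level $j$, expand $a_e$ by (2) with $p=p(j)$. Note that $\mathsf C$ takes convex combinations, so it preserves any norm bound that holds at all cuts.

By (8), the terms containing $a_e^{p(j)}$ telescope to

$$U_Pu_m^J+\sum_{p<P}\Theta_p\,\mathsf C^{J-(p+1)h}u_m^{(p+1)h},$$

plus the interpolated terms $\Theta_p\psi$ and $\rho$. Each phase has $h$ terms $\Theta_p\psi$. By (3) and $\sum_j\nu_j\le1$, the total has norm at most $CA$.

The remaining terms are $\sum_p\Theta_px_p$, where

$$x_p=\sum_{(p+1)h\le j<J}\ \sum_{r(e)\le p}\hat\eta_e^jz_e^p.$$

By (9), the levels in phase $p+1$ contribute at most $Ch$ to $|x_p|_p$.

For the later levels, put $j_0=(p+2)h$ and suppose $j_0<J$. Lift positions to $\mathbb Z$, starting from a representative $w$ of $w_{j_0}(e)$. By (6), the finitely supported sequence $\sum_{j\ge j_0}\hat\eta_e^j$ has difference sequence

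$$\mathbf 1_{w_J(e)}-\mathsf S^{J-j_0}\mathbf 1_w.$$

Both terms are probability vectors supported at distance less than $2^{J-j_0}$ from $2^{J-j_0}w$. The sequence is therefore bounded by one and vanishes outside that range. So at any cut, only pairs from two windows of level $j_0$ contribute. By Lemma 4(a), at most $C$ of them have rank at most $p$.

Thus $|x_p|_p\le Ch$ at every cut, and (3) gives $\|Z_i\|\le CA$.

*Step 3: exact client degrees.* Drop the superscript $J$ and write $n=n_J$. Set

$$\tau_i=\lfloor t_{i-1}+n/2\rfloor,\qquad\lambda_i=(\tau_i-t_{i-1})/n\in[3/8,1/2].$$

The error $(1-\lambda_i)u_{i-1}+\lambda_iu_i$ is tame for $W_i\cap\mathcal E^0$. Extend its corrector $\delta$ by zero to $W_i$, and put $x_e=\lambda_i-\delta_e\in[1/4,5/8]$ there. By (5) and (10),

$$\sum_{e\in W_i[k]}x_e=\lambda_in-u_{i-1,k}\in\mathbb Z.\tag{12}$$

Moreover $\|\sum_{W_i[m]}\delta_ea_e\|\le C\sqrt D$. Indeed, (5) gives this bound with $a_e^P$ in place of $a_e$. The two differ only on pairs of rank below $P$. At most $3B^2$ of these lie in $W_i[m]\cap\mathcal E^0$, and each has $|\delta_e|\le C_0\nu_J\le C_0B^{-2}$.

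For $0\le i\le2^J$, define

$$X_i=\mathbf 1_{W_0\cup\dots\cup W_{i-1}}-x\mathbf 1_{W_0}+x\mathbf 1_{W_i}.$$

By (10) and (12), $X_i$ has sum $\tau_i-\tau_0$ at every client. By (11), at every model,

$$\Big\|\sum_{e\in\mathcal E[m]}\Big(X_i(e)-\frac{\tau_i-\tau_0}M\Big)a_e\Big\|\le CA.\tag{13}$$

The first coordinate shows that $X_i$ has sum $K(\tau_i-\tau_0)+O(A)$ at every model.

*Step 4: exact model degrees.* The total of $x$ on $W_0$ is an integer by (12). Round its model sums up or down to integers $\sigma_0(m)$ with the same total. Put

$$\sigma_i(m)=\sigma_0(m)+K(\tau_i-\tau_0)-\sum_{0\le s<i}|W_s[m]|.$$

Then $\sigma_{2^J}=\sigma_0$. By Step 3, the demands $\sigma_i(m)-\sum_{W_i[m]}x_e$ sum to zero over $m$, and each has size at most some $A'=O(A)$.

Give each core pair of $W_i$ capacity $8A'/n$ in both directions, and give the clients demand zero. By Lemma 5(b), every cut has capacity at least the absolute demand of its smaller side. The max-flow min-cut theorem gives numbers $f_e$ on these pairs, with $|f_e|\le8A'/n\le1/4$, whose client sums are zero and whose model sums equal the demands.

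Add $f$ to $x$. This keeps $x$ in $[0,1]$ and changes each model's vector sum in a window by at most $4n\cdot8A'/n=O(A)$. Then round $x$ in each window by Lemma 1.

Now $X_i$ has sum exactly $\tau_i-\tau_0$ at clients and $K(\tau_i-\tau_0)$ at models, and (13) still holds. The differences

$$X_{i+1}-X_i=(1-x)\mathbf 1_{W_i}+x\mathbf 1_{W_{i+1}}$$

are indicators of $(\tau_{i+1}-\tau_i)$-blocks that partition $\mathcal E$. Each has length at most $B^6+1$, so Step 0 splits it into rounds at a further cost of $O(A)$. Concatenating the blocks gives the schedule. ∎

#### Proof of Lemma 1

We use iterated rounding [20], blocking large eigenvalues as in [21]. Start at $y=x$. A vertex that meets a fractional pair meets $f\ge2$ of them. Move the fractional coordinates in a direction that preserves all vertex sums and meets these conditions at each model.

- If $f\ge2D+2$, preserve the model's vector sum.
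- If $8\le f\le2D+1$, let $y^*$ be the point at which $f$ was first at most $2D+1$. With sums over the model's pairs, put
$$\Phi(y)=\Big\|\sum_e(y_e-y_e^*)a_e\Big\|^2-4\sum_e(y_e-y_e^*)^2.$$
Move orthogonally to the gradient of $\Phi$. Also move orthogonally to all eigenvectors with eigenvalue above $4$ of the Gram matrix of the $f$ fractional vectors. There are at most $f/4$ of these. Then $\Phi$ cannot increase along the line.
- If $f\le7$, impose nothing further.

Each vertex imposes at most $f/2$ equations, including the one for its sum. So there are no more equations than fractional pairs. One sum equation is redundant because the graph is bipartite, so a nonzero direction exists. Follow it until another coordinate becomes integral, and repeat.

A model incurs no error in the first case. In the second, $\Phi\le0$ bounds its error by $2\sqrt{2D+1}$. The third adds at most $7$. ∎

#### Proof of Lemma 2

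We use three published facts. The *shift distance* of a distribution at $v$ is its total variation distance from its translate by $v$.

- [18, Lemma 1.4] If a finitely supported distribution with mean zero has shift distance at most $1/3$ at each $6v_e$, then some signed sum $\sum_e\pm v_e$ lies in the convex hull of its support.
- [18, Lemma 4.1] In every dimension there is a symmetric density on the cube with sides $[-6,6]$ whose shift distance at any $v$ is at most $\|v\|/\sqrt{12}$.
- [22] Conditioning a centred Gaussian vector on finitely many symmetric slabs does not decrease the probability of any symmetric slab.

We first prove a signing statement. Given $\|\xi_e\|\le1$ and $\gamma_e\in[-1,1]^3$, there are signs with $\|\sum\pm\xi_e\|_\infty\le108$ and $\|\sum_{V\cap\partial S}\pm\gamma_e\|_\infty\le\tau|S|$ for all $S$, where $\tau=Cn^{2/3}$. As in [23], it suffices to treat sets $S$ that are connected in the core graph of $V$, since boundaries add over components.

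Let $\mathcal K\subset\mathbb R^V$ be given by $|x_e|\le\tau$ for all $e$, and $\|\sum_{V\cap\partial S}x_e\gamma_e\|_\infty\le\tau|S|$ for all connected $S$. Let $x$ have law $\mathcal N(0,\sigma^2I)$ conditioned on $\mathcal K$, with $\sigma=100$. Comparing densities, its shift distance at $6\mathbf 1_e$ is at most

$$\Pr[x+6\mathbf 1_e\notin\mathcal K]+(6\,\mathbb E|x_e|+18)/\sigma^2.$$

By the third fact $\mathbb E|x_e|\le\sigma$, so the second term is below $1/10$.

At most $2n^{2s}$ connected sets of size $s$ have $e$ in their boundary. Before conditioning, each corresponding linear form has variance at most $\sigma^2ns$. The third fact bounds the first term by

$$2e^{-\tau^2/(8\sigma^2)}+12\sum_{s\ge1}n^{2s}e^{-\tau^2s/(8\sigma^2n)},$$

which is below $1/10$ for large $C$.

Take the product of the cube density, dilated by $18$, with this law. It is symmetric and has shift distance at most $3/10$ at each $6(\xi_e,\mathbf 1_e)$. By continuity we may assume the $\xi_e$ are rational. Round the product law to a fine grid containing these shifts. This does not increase the shift distances. Apply the first fact and let the mesh tend to zero. This proves the signing statement.

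For three options we round bit by bit [24]. By continuity, assume all probabilities are multiples of $2^{-b}$. For each $e$, either none or two of them are odd multiples. Apply the signing statement to half the differences between those two options, and transfer mass $2^{-b}$ as the sign directs. All probabilities become multiples of $2^{-b+1}$. The errors over successive bits form a geometric series. ∎

#### Proof of Lemma 3

For $p=0,\dots,P$ in turn, give rank $p$ to a set $\Gamma_p$ of $n=B^{p+2}$ unranked pairs that maximizes $\det G$, where $G=\sum_{\Gamma_p}a_ea_e^\top$. Give rank $P+1$ to the rest. There are enough pairs because $N\ge B^{P+5}$.

We use the exchange argument from optimal design. Let $a$ be a vector of higher rank than $p$. Deleting a vector $a'$ from $\Gamma_p\cup\{a\}$ multiplies $\det(G+aa^\top)$ by $1-a'^\top(G+aa^\top)^{-1}a'$. These $n+1$ quadratic forms sum to $D$, and by maximality the one for $a$ is smallest. With $\theta=a^\top G^{-1}a$, this gives $\theta/(1+\theta)\le D/(n+1)$, so $\theta\le2D/n$. Hence $\Lambda_p=(D/n)G$ satisfies $a^\top\Lambda_p^{-1}a\le2$.

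Put $\Sigma_p=\Lambda_p+\dots+\Lambda_P$ and $U_{p+1}=(I+\Sigma_p^{-1})^{-1/2}$. The squares $U_p^2$ decrease. So do the $U_p$, since the square root is operator monotone. Clearly $U_{p+1}^2\preceq\Sigma_p$. For $r(e)\ge p\ge1$,

$$\|U_p^{-1}a_e\|^2\le\|a_e\|^2+a_e^\top\Lambda_{p-1}^{-1}a_e\le3.$$

The case $p=0$ is immediate. ∎

#### Proof of Lemma 4

A model has at most $2B^{s+2}$ pairs of rank at most $s$, and $2^j\ge B^p$. So the two indicator coordinates of $\phi^j$ give (a).

Put $Q=U_p^{-1}U_{p+1}$, so that $\|Q\|\le1$. The other coordinates of $\phi^j$, together with Lemma 3, give

$$n_j/8\le|V[k]|\le2n_j,\qquad\sum_{e\in V[m]}q_e^j\le2D(J-j+1),$$

$$G_m:=\sum_{e\in V[m]}q_e^jz_e^p(z_e^p)^\top\succeq\frac14QQ^\top-\frac{C_0D^2}{2B}I.$$

Let $\Pi=(I-Q)(I-Q)^\top$. Since $QQ^\top+\Pi\succeq I/2$, we get $G_m+\Pi\succeq I/16$.

For an error $u$, define the following linear functions of $u$, where $e=(m,k)$:

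$$y_m=(G_m+\Pi)^{-1}u_m,\qquad\psi_m=(I-Q)^\top y_m,\qquad\alpha_e=q_e^j\langle z_e^p,y_m\rangle,$$

$$\beta_k=\frac{u_k-\sum_{e\in V[k]}\alpha_e}{|V[k]|},\qquad\delta_e=\alpha_e+\beta_k,\qquad\rho_m=\sum_{e\in V[m]}\beta_ka_e^p.$$

The first identity in (5) is immediate. The second holds because $U_p(I-Q)=\Theta_p$, so that

$$\sum_{e\in V[m]}\alpha_ea_e^p=U_pG_my_m=U_pu_m-\Theta_p\psi_m.$$

Let $R_Vu$ list all $u_m$ and $\psi_m$, each in the eigenbasis of its model's $\Theta_p$, followed by $\beta/\nu_j$ and $\rho/\nu_j$. If $u$ is tame, then $\|y_m\|\le16C_0\sqrt D$, and all the stated bounds follow.

Now let $u$ be elementary. Only one $y_m$ is nonzero. It satisfies $\|y_m\|\le16\sqrt3$ and $y_m^\top G_my_m\le y_m^\top u_m\le48$. By Cauchy–Schwarz,

$$\sum_e|\alpha_e|\le\sqrt{96D(J-j+1)},\qquad\text{so}\qquad\|\beta\|_1\le C\nu_j/\sqrt{n_j}.$$

The pairs at one client belong to different models. Therefore

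$$\|\rho\|\le\sum_k|\beta_k|\sqrt{|V[k]|}\le C\nu_j.$$

Thus $\|R_Vu\|\le C$, and none of these constants involves $C_0$. ∎

#### Proof of Lemma 5

We maintain the tameness in (a), and weights $\omega_e^j\in[1/2,2]$ such that, for all $i,\ell,S$ and $j\le j'\le J$,

$$\Big\|\sum_{e\in W_i^j\cap\mathcal E^\ell}\omega_e^j\phi_e^{j'}-2^{-j-1}\sum_{e\in\mathcal E}\phi_e^{j'}\Big\|_\infty\le C_0\,2^{(j'-j)/2},\tag{14}$$

$$\Big|\sum_{e\in W_i^j\cap\partial S}\omega_e^j-2^{-j}|\partial S|\Big|\le C_0\,n_j^{2/3}|S|.\tag{15}$$

Taking $j'=j$ in (14) gives regularity. In the core, single vertices have $|\partial S|=M$, and $|\partial S|\ge M|S|/2$ whenever $|S|\le M$. So (15) gives (b).

At level $0$, take unit weights. Choose the partition by Lemma 2, with two equally likely options carrying $\pm\frac16(2^{-j'/2}\phi_e^{j'})_{j'}$. This gives (14), and (15) is trivial.

To pass from level $j$ to $j+1$, we first move all of $\mathcal E^0$ and then all of $\mathcal E^1$. Pass $\ell$ turns a sequence $x^\ell$ of errors on the new cuts into a sequence $x^{\ell+1}$. We start with $x^0=\mathsf Cu^j$ and set $u^{j+1}=x^2$. Write $p=p(j)$.

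*Probabilities.* In pass $\ell$, treat each set $V=W_i^j\cap\mathcal E^\ell$ separately. For $s\in\{2i-1,2i\}$, the error $x_s^\ell$ is tame for $V$. In pass $0$ this follows from convexity, and in pass $1$ from requirement 1 below. Let $\delta^s$ be its corrector. Give the moves $-1,0,1$ the probabilities

$$\tfrac14-\delta_e^{2i-1},\qquad\tfrac12+\delta_e^{2i-1}-\delta_e^{2i},\qquad\tfrac14+\delta_e^{2i}.$$

Then $\mathbb E\eta_e^j(s)=-\delta_e^s$.

Obtain $\omega_e^{j+1}$ by multiplying $\omega_e^j$ by the base probability $(\frac14,\frac12,\frac14)$ of the chosen move and dividing by its actual probability. Weighted sums then split in expectation according to the base probabilities. Each actual probability is within a factor $1\pm4b_{j,e}$ of its base value, so (4) keeps all weights in $[1/2,2]$.

Let $\iota_e$ be the elementary error with $z_e^p$ at the model of $e$ and $1$ at its client. Define

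$$x_s^{\ell+1}=\sum_{e\in V}\big(\eta_e^j(s)+\delta_e^s\big)\iota_e.$$

*Rounding.* Choose the moves by Lemma 2. Let $\xi_{e,o}$ be the concatenation of the following vectors, evaluated at the move $o$ and for both values of $s$.

1. $\eta_e^j(s)R_{V'}\iota_e$ for $V'=W_i^j\cap\mathcal E^1$.
2. In pass $1$ only, $\eta_e^j(s)R_{V'}\iota_e$ for the three sets $V'=W_{2i+o'}^{j+1}\cap\mathcal E^0$. These sets were fixed in pass $0$.
3. If $p\ge1$, the vector $\eta_e^j(s)\mathbf 1[r(e)<p]\,z_e^{p-1}$, written in the eigenbasis of $\Theta_{p-1}$ and placed in a block belonging to the model of $e$.
4. $\mathbf 1[o=o']\,\omega_e^{j+1}2^{-(j'-j)/2}\phi_e^{j'}$ for all moves $o'$ and all $j<j'\le J$.

Let $\gamma_{e,o}$ be $\omega_e^{j+1}/2$ times the indicator vector of $o$.

By Lemma 4, $\|\xi_{e,o}\|$ is bounded by a constant independent of $C_0$. After scaling, Lemma 2 applies with $n=4n_j$.

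Each new window inherits at most half of the old bound in (14) and (15), plus rounding errors from at most two old windows in each pass. The new deviations are at most

$$(C_0/2+C)\,2^{(j'-j)/2}\qquad\text{and}\qquad(C_0/2+C)\,n_j^{2/3}|S|,$$

with $C$ independent of $C_0$. Fix $C_0$ larger than all the rounding constants and such that $C_0/2+C\le2^{-2/3}C_0$. Then (14) and (15) hold at level $j+1$. The case $\ell=0$ of (14) uses only pass $0$, so the sets in requirement 2 are already $(j+1)$-regular when they are needed.

Requirement 1 supplies the tameness needed in pass $1$, and gives $|u_m^{j+1}|_p\le C_0$. Requirement 2 gives the tameness in (a) at level $j+1$.

By (5), each pass satisfies

$$\sum_{V[k]}\eta_e^j(s)=(x_s^{\ell+1}-x_s^\ell)_k,\qquad\sum_{V[m]}\eta_e^j(s)a_e^p=U_p(x_s^{\ell+1}-x_s^\ell)_m+\Theta_p\psi_m-\rho_m.$$

Adding the two passes gives (7) and (8).

Finally, requirement 3 puts the sum in (9) within $C$ of its mean. In each pass the mean involves at most $3B^2$ pairs. They have $q_e^j=0$, so $|\delta_e^s|\le C_0\nu_j\le C_0B^{-2}$. The mean therefore has norm at most $C$, which proves (9). ∎

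### A.3 Convergence of MFA-Bal

#### Proof of Theorem 2

Notation here is independent of A.2. Fix a model and translate its minimizer to $0$. Put

$$\mathbf g_k=\nabla F_k(0),\qquad\Psi=\zeta(H/K+\chi),\qquad\gamma_l=E\eta_l,\qquad l_0=384\kappa^2.$$

Every schedule has discrepancy at most $N$, so we may assume $H\le N$.

A local step is $(1-\eta_l\mu)$-Lipschitz and increases the norm by at most $\eta_l\zeta$. Hence a round is $e^{-\gamma_l\mu}$-Lipschitz, and the report $\hat{\mathbf g}_k(\mathbf w)$ of a client started at $\mathbf w$ satisfies

$$\|\hat{\mathbf g}_k(\mathbf w)-\mathbf g_k\|\le L(\|\mathbf w\|+\gamma_l\chi\zeta).\tag{16}$$

Let $r_l$ be the norm of the iterate at the start of frame $l$, and $R_l$ the largest norm during the frame, including both ends. Fix $l\ge1$ and put $x=l+l_0$.

Following [25], we compare the iterates with the points

$$\mathbf s_u=-\frac{\gamma_l}K\sum_{t\le u}\sum_{k\in\mathcal S_{m,t}}\mathbf g_k,\qquad\mathbf s_0=\mathbf s_M=0.$$

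The reports used to choose the schedule are within $\theta=L(R_{l-1}+\gamma_{l-1}\chi\zeta)$ of the $\mathbf g_k$. Thus

$$\|\mathbf s_u\|\le\frac{\gamma_l}K\big(H(\zeta+\theta)+2N\theta\big).$$

Since $H\le N$ and $3ML\gamma_{l-1}\le1$, this gives

$$\|\mathbf s_u\|+\gamma_l\chi\zeta\le\Omega_l:=\frac{8\Psi}{\mu Mx}+\frac{12\kappa}xR_{l-1}.$$

By (16), round $u$ maps $\mathbf s_{u-1}$ to within $\gamma_lL\Omega_l$ of $\mathbf s_u$. Therefore

$$r_{l+1}\le e^{-4/x}r_l+\frac{4\kappa}x\Omega_l,\qquad R_l\le r_l+2\Omega_l.$$

Define

$$Y_l=\frac{64\kappa\Psi}{\mu M(l+l_0)}+\Big(\frac{l_0+1}{l+l_0}\Big)^2\|\mathbf w_0\|.$$

Then $Y_{l-1}\le2Y_l$ and $Y_{l+1}\ge(1-2/x)Y_l$. We show by induction that $r_l\le Y_l$ and $R_{l-1}\le2Y_{l-1}$. This holds for $l=1$. If it holds for $l$, then $x\ge384\kappa^2$ gives $\Omega_l\le Y_l/(4\kappa)$. Hence $R_l\le2Y_l$, and

$$r_{l+1}\le(1-3/x)Y_l+Y_l/x\le Y_{l+1}.$$

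A round $t$ in frame $l$ has $t\le M(l+l_0)$. Substituting this into $R_l\le2Y_l$ proves the theorem. ∎

### A.4 Gains of MFA-Bal and MFA-RR

#### Proof of Theorem 3

Theorem 2 gives $\limsup_{\epsilon\to0}\epsilon\,T_{\text{MFA-Bal}}(M,\epsilon)\le128\kappa\zeta(1+H/K)/\mu$. This proves (a).

For (b), let $s_k=1$ for half of the clients and $s_k=-1$ for the rest. Give every model the losses

$$F_k(w)=\tfrac12(2+s_k)w^2+s_kw.$$

Then $\mu=\zeta=1$, $L=3$ and $w_*=0$.

With $E=2$, a round of FedAvg maps $w$ to $(1-4\eta+5\eta^2)w+\eta^2$, where $\eta\sim2/t$. So $y_t=tw_t$ satisfies

$$y_t=\Big(1-\frac{7+o(1)}t\Big)y_{t-1}+\frac{4+o(1)}t.$$

Hence $y_t\to4/7$ and $\epsilon T_1(\epsilon)\to4/7$. Since $H$ is an absolute constant for $d=1$, part (a) gives the bound for MFA-Bal.

For MFA-RR, consider a frame starting after round $t$, and put $\gamma=E\eta_l\sim4/t$. In the first $u=\lfloor M/2\rfloor$ rounds, a model sees a uniformly random set of between $N/3$ and $N/2$ clients. Let $X$ be the sum of their $s_k$.

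We have $\mathbb EX^2\ge2N/9$. Hoeffding's comparison with sampling with replacement gives $\mathbb EX^4\le3N^2$. Hölder's inequality then gives $\mathbb E|X|\ge c\sqrt N$.

During the frame, $|w|\le|w_t|+M\gamma$. By (16),

$$w_{t+u}=w_t-\frac\gamma KX+O\big(M\gamma|w_t|+M^2\gamma^2\big).$$

For fixed $M$ and large $t$, it follows that $\Delta(t+u)+2\Delta(t)\ge c\sqrt N/(Kt)$. This holds in every late frame, so

$$\liminf_{\epsilon\to0}\epsilon\,T_{\text{MFA-RR}}(M,\epsilon)\ge c'\sqrt N/K.$$

The limiting gain is therefore at most $CMK/\sqrt N=C\sqrt N$. ∎
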